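# Stack Progress-Measure Supermartingales for Qualitative Verification of Stochastic BPA Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic BPA games model finite recursive programs that combine probabilistic, angelic and demonic choice and whose procedures return no value. We prove that almost-sure winning and value 1 are decidable in these games for every Muller condition on the top-of-stack symbols, and hence for every such Streett condition. For parity conditions, both problems are in PSPACE. The proof introduces *stack progress-measure supermartingales* (SPMSMs). An SPMSM combines a supermartingale that is multiplicative along the stack with a parity progress measure, and its side conditions are games with one priority less. SPMSMs are finite objects, and they are sound and complete for value 1, null recurrent systems included. Known results make qualitative verification undecidable once procedures may return values or the specification is an arbitrary linear-time property.

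## 1 Introduction

### 1.1 Background and Motivation

Supermartingale certificates reduce statements about infinite runs of probabilistic programs to inequalities about single steps. Kura and Unno [17] organised such certificates for ω-regular properties into a hierarchy. Their lexicographic progress-measure supermartingales (LexPMSMs) can be synthesised, but cannot prove that the symmetric random walk is recurrent. Their distribution-valued supermartingales are complete, but have no synthesis algorithm. Both concern Markov chains, and games with angelic nondeterminism are left as future work.

For general programs, no kind of certificate can be both complete and effectively searchable. We therefore look for an infinite-state class on which completeness, automation and both kinds of nondeterminism are compatible.

A natural candidate is the class of *stochastic BPA games*, also called one-exit recursive stochastic games [5, 13]. A state is a stack, and its top symbol is rewritten by an angelic player Eve, by a demonic player Adam, or by chance. The class contains the controlled versions of stochastic context-free grammars. It also contains the random walk on which LexPMSMs fail [17, Example 4.12], in reflected form:

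$$\mathsf{Zero}\to \mathsf{Step}\ \mathsf{Zero},\qquad \mathsf{Step}\to \tfrac12\,(\mathsf{Step}\ \mathsf{Step})+\tfrac12\,\epsilon. \tag{1}$$

*Limitations of existing work.* Qualitative termination and almost-sure reachability are decidable for these games [5, 13]. To the best of our knowledge, parity conditions have remained open. The following game shows one difficulty. Eve makes the choice at $\mathsf{Push}$.

$$\begin{gathered}\mathsf{Main}\to\mathsf{Push}\ \mathsf{Bad},\qquad \mathsf{Push}\to\mathsf{Push}\ \mathsf{Coin}\mid\epsilon,\qquad \mathsf{Coin}\to\tfrac12\,\mathsf{Good}+\tfrac12\,\epsilon,\\ \mathsf{Good}\to\mathsf{Main},\qquad\mathsf{Bad}\to\mathsf{Main}.\end{gathered}\tag{2}$$

Eve must see $\mathsf{Good}$ infinitely often and $\mathsf{Bad}$ finitely often. If she pushes $n_k$ coins in the $k$-th iteration, then $\mathsf{Bad}$ is uncovered with probability $2^{-n_k}$. She wins almost surely with $n_k=k$, and loses almost surely if the $n_k$ are bounded.

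Thus a bad symbol may have to be buried ever deeper. In a general parity game, both players can use this device, at different priorities. The opponent can obstruct the burying, and the burying itself shows priorities.

### 1.2 Our Contributions

**Main Theorem.** *Let $G$ be a stochastic BPA game whose winning condition is a Muller condition on the top-of-stack symbols. The set of configurations from which Eve wins almost surely and the set of configurations of value 1 are effectively regular. For parity conditions, membership in either set is in PSPACE, with the game and the number of priorities part of the input.*

The strategies of both players are unrestricted. Neither restriction on the problem can simply be dropped. Already with one player, qualitative termination is undecidable when procedures have several exits, and qualitative linear-time model checking is undecidable with one exit [13].

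*Ideas behind stack supermartingales.* The *weight* of a symbol is, roughly, the least probability of returning from it that Eve can achieve while losing with vanishing probability. Weights multiply along the stack and give a supermartingale. Symbols of weight below 1 act as *shields* for whatever lies beneath them. A gap lemma shows that Eve can win with positive probability only if some shield exists. This lets us exchange the players at each priority.

*Ideas behind the progress measure.* The usual induction on priorities treats the most significant even priority as an immediate win. Here that is unsound, because Eve might reach it just above a fatal symbol. We therefore make her pile up $K$ shields before she may take risks. A progress measure shows that one sufficiently large $K$ can be pumped to arbitrarily large ones. A second progress measure schedules the growth of $K$ so that the risks are summable and Eve still makes progress.

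The paper contributes the following.

- We introduce weights and prove a duality between the players (Section 3).
- We define SPMSMs and prove them sound and complete (Section 5), using a local-to-global principle for parity games (Section 4).
- We derive the decision procedures of the Main Theorem (Section 6).

## 2 Preliminaries

### 2.1 Stochastic Games

A *game* has countably many states. A state is either terminal, in which case it is won or lost for Eve, or has finitely many successors, one of which is chosen by Eve, by Adam or by chance. Non-terminal states carry priorities from a finite set. Eve wins an infinite play if the least priority seen infinitely often is even. Strategies may use the history and may randomise.

For every bounded Borel payoff such a game has a value, that is, $\sup\inf=\inf\sup$ [18, 19].

Fix a strategy of a player who maximises a bounded Borel payoff $f$. Its *guarantee* $g(h)$ after a history $h$ is the infimum, over the opponent's continuations, of the conditional expectation of $f$. Whatever the opponent does, $g$ is a submartingale along the play. Since $g$ is at most the actual conditional expectation, Lévy's zero-one law gives

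$$\limsup_t g(h_t)\le f\quad\text{almost surely.}\tag{3}$$

The following reset argument is standard (cf. [14]).

**Lemma 2.1.** *A player whose value is at least $c>0$ at every state wins almost surely from every state.*

*Proof.* Follow a strategy with guarantee at least $2c/3$. Replace it by a fresh one whenever its guarantee drops below $c/3$. By the maximal inequality for $1-g$, each strategy is replaced with probability at most $(1-2c/3)/(1-c/3)<1$. So almost surely some strategy is kept for ever, and then the play is won by (3). ∎

**Lemma 2.2.** *Suppose a player follows countably many strategies $\sigma_i$ in separate plays, and each step advances at most one play. The choice of that play and the opponent's moves may depend on the entire past. If $\sigma_i$ guarantees winning probability $v_i$, then with probability at least $\prod_i v_i$ the player loses none of the plays. A play left unfinished is not lost.*

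*Proof.* By continuity of measure, it suffices to consider finitely many of the plays. The product of their guarantees is a bounded submartingale, because only one factor moves at a time. Its limit is therefore positive with probability at least $\prod_i v_i$.

Complete the $i$-th play with fresh randomness if it is left unfinished. It is then distributed as a play of $\sigma_i$ against one randomised strategy, namely the conditional law of the opponent's move given the history of that play. By (3), its guarantee tends to 0 almost surely on the event that it is lost. ∎

### 2.2 Qualitative Verification for Stochastic BPA Games

**Definition 2.3.** A *stochastic BPA game* $G$ has a finite alphabet $\Gamma$, consisting of $n$ *ordinary* symbols and two *sinks* $\top,\bot$. Each ordinary symbol $X$ has a priority in $\{0,\dots,d\}$ and exactly one rule, of one of three kinds:

- a *return* $X\to\epsilon$;
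- a *call* $X\to YZ$;
- a *choice* among *options* $Y_1,\dots,Y_k\in\Gamma$ with $k\ge1$. The choice is angelic, demonic, or random with positive rational probabilities.

A configuration is a word in $\Gamma^*$, and a step rewrites its leftmost (top) symbol. A play *returns* if it reaches $\epsilon$. It is *won* if $\top$ comes on top, or if it is infinite and its top symbols satisfy the parity condition. Otherwise it is *lost*.

Rules such as those in (1) and (2) are brought into this form with auxiliary symbols. A configuration is *almost-surely winning* if some strategy of Eve wins with probability 1 against all strategies of Adam. It has *value 1* if she can guarantee winning probabilities arbitrarily close to 1. To count returning as a win, put $\top$ at the bottom of the stack.

For $u\in[0,1]$, define the *loss*

$$\ell_\alpha(u)=\inf_\sigma\sup_\pi\ \big(\mathbb P^{\sigma,\pi}_\alpha[\text{lost}]+u\,\mathbb P^{\sigma,\pi}_\alpha[\text{returns}]\big).$$

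Thus $\alpha$ has value 1 if and only if $\ell_\alpha(1)=0$. The loss is monotone in $u$ and satisfies the one-step optimality equations. Moreover,

$$\ell_\alpha(u)\le\ell_\alpha(0)+u,\qquad \ell_{X\beta}(u)=\ell_X(\ell_\beta(u)).$$

Adam can switch to a nearly optimal strategy at any stopping time $\tau$. Hence, if $\sigma$ keeps the expected loss at most $c$, then for every $\pi$,

$$\mathbb E^{\sigma,\pi}[\ell_{\alpha_\tau}(u);\ \tau<\infty]\le c.\tag{4}$$

We say that Eve *holds* $G$ if $\ell_X(0)=0$ for every ordinary $X$. If in addition $G$ is *$\bot$-free*, meaning that no rule mentions $\bot$, then Lemma 2.1 gives her strategies that lose with probability 0.

## 3 Weights and Stack Supermartingales

This section extracts from the loss functions the finite information that qualitative questions need.

### 3.1 Weightings

On $[0,1]\cup\{\infty\}$, put $a\otimes b=a$ if $a\in\{0,\infty\}$, and $a\otimes b=ab$ otherwise.

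**Definition 3.1.** A *weighting* is a map $y\colon\Gamma\to[0,1]\cup\{\infty\}$ with $y_\top=0$ and $y_\bot=\infty$ such that:

- $y_X=1$ for a return;
- $y_X=y_Y\otimes y_Z$ for a call $X\to YZ$;
- $y_X$ is the minimum, maximum or expectation of the weights of the options, for an angelic, demonic or random choice respectively.

A symbol is a *shield* if its weight is below 1, and a *wall* if its weight is 0. We write $s<1$ for the largest weight of a shield. Given $u\in[0,1]$, the *risk* of a configuration is

$$\rho(\epsilon)=u,\qquad \rho(X\beta)=\begin{cases}y_X\,\rho(\beta)&\text{if }y_X<\infty,\\ 1&\text{if }y_X=\infty.\end{cases}$$

Suppose Eve always picks an option with the same weight as the current symbol. Then $\rho$ is a supermartingale until a symbol of weight $\infty$ is on top.

By the definition of the loss, $\ell_X(u)/u$ is non-increasing in $u$. Define the *true weight*

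$$w_X=\sup_{0<u\le1}\ell_X(u)/u=\lim_{u\downarrow0}\ell_X(u)/u.$$

It is $\infty$ if $\ell_X(0)>0$, and at most 1 otherwise. If $w_X>0$, then $\ell_X(u)>0$ for all $u>0$, by monotonicity.

**Lemma 3.2.** *The map $w$ is a weighting, and its risk satisfies $\ell_\alpha(u)\le\rho(\alpha)$. A configuration has value 1 if and only if it has the form $\gamma X\beta$, where $w_X=0$ and all symbols of $\gamma$ have finite true weight.*

*Proof.* For returns and choices, divide the optimality equation by $u$ and let $u\downarrow0$. For a call we have $\ell_X=\ell_Y\circ\ell_Z$.

- If $w_Y=\infty$, then $\ell_X(0)>0$.
- If $w_Y=0$, then $\ell_X\equiv0$.
- Let $0<w_Y\le1$. If $w_Z=\infty$, then $\ell_X(0)>0$. If $w_Z=0$, then $\ell_X\equiv0$. Otherwise the chain rule at 0 gives $w_X=w_Yw_Z$.

The other claims follow by induction on $\alpha$. For the last one, note that $\ell_X(v)=0$ exactly when $w_X=0$, or when $v=0$ and $w_X<\infty$. ∎

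### 3.2 A Gap Lemma and Duality

Let $\eta=\min\{\ell_X(0)\mid w_X=\infty\}$, which is positive. The next lemma shows that symbols of weight 1 cannot reduce a small loss, however many of them are piled up.

**Lemma 3.3.** *If $w_X=1$ and $u\le\eta$, then $\ell_X(u)=u$.*

*Proof.* We have $\ell_X(u)\le u$. Suppose that $\sigma$ keeps the expected loss at most $c$, where $c<c'<u$. Let $g$ be the worst-case conditional expected loss under $\sigma$. It is a non-negative supermartingale, so it reaches $c'$ with probability at most $c/c'$.

Let $N$ be the set of symbols of true weight 1. By Lemma 3.2, the play can leave $N^*$ in only two ways: Adam picks a shield, or Eve picks a symbol of weight $\infty$. In the second case $g\ge\eta>c'$. At the empty stack, $g=u>c'$.

Let Eve follow $\sigma$, and stop as soon as $g\ge c'$ or a shield is on top. If $\sigma$ draws an option of weight $\infty$, she stops without taking it. By (3), almost all plays that never stop are won. At a stop, the stack is either a word of $N^*$, which happens with probability at most $c/c'$, or a shield on top of such a word.

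After stopping, let her play nearly optimally for a parameter $v$. By Lemma 3.2,

$$\ell_X(v)\le v\,\big(c/c'+s\,(1-c/c')\big)\qquad\text{for every }v.$$

This contradicts $w_X=1$. ∎

Let $H$ be a BPA game with priorities in $\{1,\dots,d\}$. Its *dual* $H^\partial$ exchanges the players, exchanges the sinks, and lowers all priorities by 1.

**Proposition 3.4.** *Let $H$ be $\bot$-free. Eve holds $H$ if and only if no ordinary symbol has true weight below 1 in $H^\partial$.*

*Proof.* Compute all losses in $H^\partial$. By determinacy, Eve holds $H$ exactly when $\ell_X(1)=1$ for every ordinary $X$. This implies $w_X\ge1$.

Conversely, let $w_X\ge1$ for every ordinary $X$. Lemma 3.3 gives $\ell_X(v)\ge\min(v,\eta)$ for all $X\ne\top$. Hence $\ell_\alpha(1)\ge\eta$ for every configuration without $\top$. No rule of $H^\partial$ produces $\top$, so Lemma 2.1, applied to Adam, gives $\ell_\alpha(1)=1$. ∎

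## 4 Progress Measures for Rounds

In this section, $H$ is any countable game with priorities in $\{1,\dots,d\}$, and $P$ is a finite set of non-terminal states, called *ports*. A *round* starts at a port and lasts until the next visit to a port. It may instead reach a terminal state or go on for ever.

### 4.1 Local Games

Let $h=\lceil d/2\rceil$. A *rank* is a vector in $\mathbb Q^h$ with components indexed by $1,3,\dots,2h-1$. If ranks $a$ and $b$ first differ at index $i$, put

$$\mathrm{ev}(a,b)=\begin{cases}i-1&\text{if }b_i<a_i,\\ i&\text{if }b_i>a_i.\end{cases}$$

Also put $\mathrm{ev}(a,a)=2h$. We call $\mathrm{ev}(a,b)$ the *event* of moving from $a$ to $b$.

**Definition 4.1.** Let $m\in P$ and $e\colon P\to\{0,\dots,2h\}$. The *local game* $H[m,e]$ consists of repeated rounds from $m$. When a round ends at $m'$, Eve wins at once if $e(m')=0$. Otherwise the priority $e(m')$ is shown, and the next round starts from $m$ again.

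Given a map $r$ from ports to ranks, write $H[m,r]$ for the local game with $e(m')=\mathrm{ev}(r(m),r(m'))$. We call $r$ a *progress measure* if Eve has value 1 in $H[m,r]$ for every $m\in P$.

Every round shows a priority at most $d$, so events that are at least $d$ never affect the winner.

**Lemma 4.2.** *Consider an infinite sequence of consecutive rounds, and a map $r$ from ports to ranks. Suppose that, for each port $m$ visited infinitely often, the rounds from $m$ together with their events satisfy the parity condition. Then the whole sequence, without events, satisfies it. The same holds for Adam, with the parities exchanged and ranks indexed by $2,4,\dots,2h$.*

*Proof.* Let $I$ be the set of ports visited infinitely often. Let $q$ be the least priority seen infinitely often inside the rounds. We claim that eventually all events are at least $q$. This is clear if $r$ is constant on $I$.

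Otherwise, let $i$ be the first index at which $r$ is not constant on $I$. Eventually all events are at least $i-1$. Among the ports of $I$ with least $i$-th component, some port $m$ is followed infinitely often by a port with a larger one. The least event that occurs infinitely often at $m$ is then $i$, which has the wrong parity. So the rounds from $m$ show a priority below $i$ infinitely often. Hence $q\le i-1$, which proves the claim.

Now take a port whose rounds show $q$ infinitely often. Its least recurring priority, events included, is $q$. So $q$ has the right parity. ∎

### 4.2 From Local to Global

**Proposition 4.3.** *Eve has value 1 at every port if and only if there is a progress measure. In that case there is one with values in $\{1,\dots,|P|\}^h$.*

*Proof.* Let $r$ be a progress measure. In the rounds from $m$, Eve follows a strategy for $H[m,r]$, and she starts a fresh one after each event 0. She chooses these strategies so that their losing probabilities sum to at most $\varepsilon$. By Lemma 2.2, with probability at least $1-\varepsilon$ no local play is lost. On that event, a round that is endless or reaches a terminal state is won, and an infinite sequence of rounds is won by Lemma 4.2.

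For the converse, consider the following finite parity game on $P$. At $m$, Eve names a map $e$ such that she has value 1 in $H[m,e]$. She loses if there is none. Adam then picks the next port $m'$, and the step has priority $e(m')^*$, where

$$k^*=k+1\ \text{ for even }k<2h,\qquad k^*=k-1\ \text{ for odd }k,\qquad(2h)^*=2h.$$

We use positional determinacy and Jurdziński's progress measures [16, 22]. Write $\le_k$ for lexicographic comparison of the components with index at most $k$. On her winning region, Eve has a positional strategy and a map $r$ to vectors indexed by the odd priorities, such that every consistent step from $m$ to $m'$ of priority $k$ satisfies $r(m')\le_k r(m)$, strictly if $k$ is odd. Adam has the same on his region, with even priorities.

*Case 1: Eve wins everywhere.* Let $e$ be her choice at $m$. Put $k=e(m')$ and $k'=\mathrm{ev}(r(m),r(m'))$. The inequality for priority $k^*$ gives the following.

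- If $k$ is even, then $k'$ is even and $k'\le k$.
- If $k$ is odd, then $k'$ is even or $k'\ge k$.

Replacing each $k$ by $k'$ therefore keeps won plays won, so $r$ is a progress measure. Renumbering each component in an order-preserving way gives the stated range.

*Case 2: Adam wins somewhere.* Let $r$ be his measure, and let $U$ consist of the ports of his region with least component $r_0$. For $m\in U$, put $e_m(m')=0$ if $m'\notin U$. For $m'\in U$, let $e_m(m')$ be the event computed from the components $2,\dots,2h$ of $r$.

Suppose Eve could name $e_m$ at $m$. Adam's answer $m'$ has $r_0(m')\le r_0(m)$, so it lies in $U$. There are three possibilities, and each is contradictory.

- The event is $2h$. The step has priority $2h$, so $r$ must decrease strictly, but it does not.
- The event is an increase at $i<2h$. The step has priority $i+1$, which forbids this increase.
- The event is a decrease at $i$. The step has priority $i-2$, which demands a decrease at an earlier index.

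So Adam has positive value in every $H[m,e_m]$ with $m\in U$. Let him follow one local strategy with positive guarantee for each such $m$. By Lemma 2.2, with probability bounded away from 0, Eve wins none of the local plays. On that event the play visits only ports of $U$, and Adam wins it, either within one round or by Lemma 4.2. Hence the ports of $U$ do not have value 1. ∎

## 5 Stack Progress-Measure Supermartingales

Fix a BPA game $G$ with priorities in $\{0,\dots,d\}$ and a weighting $y$. The words shield and wall refer to $y$. A *goal* is $\top$ or a symbol of priority 0. We give conditions under which $y$ is an upper bound for the true weights.

### 5.1 Two Auxiliary Games

The first game describes the play while the weight of the stack stays constant.

**Definition 5.1.** The ordinary symbols of the *steady game* $G_y$ are the non-goals $X$ with $0<y_X\le1$. They keep their priorities and rules, with three changes:

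- angelic options of weight greater than $y_X$ are deleted;
- demonic and random options of weight different from $y_X$ are replaced by $\top$;
- goals are replaced by $\top$.

The second game regulates burying. When a symbol of weight $\infty$ is pushed, Eve must keep a wall above it until $K$ shields lie in between.

**Definition 5.2.** For $K\ge1$, the *counting game* $H_K$ has the following symbols.

1. An *inner* symbol $X$ for every $X$ of finite weight. It keeps its rule, except that angelic options of weight $\infty$ are deleted, and a call $X\to YZ$ with $y_Z=\infty$ becomes $X\to(Y,0)$.

2. A pair $(X,j)$ for every wall $X$ and every $0\le j<K$. In a choice, options that are not walls are deleted, and each remaining option $Y$ becomes $(Y,j)$. A call $X\to YZ$ becomes
$$(X,j)\to\begin{cases}Y\,(Z,j)&\text{if }y_Z=0,\\ (Y,j+1)&\text{if }0<y_Z<1,\\ (Y,j)&\text{if }y_Z=1,\\ (Y,0)&\text{if }y_Z=\infty.\end{cases}$$

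3. For every non-goal shield $X$, a pair $(X,K)$ and a *failure* symbol $F_X$, with rules $(X,K)\to X\,F_X$ and $F_X\to(X,K)$.

Failure symbols have priority 1, and the other symbols inherit their priorities. Every goal $X$, and every pair $(X,j)$ with $X$ a goal, is replaced by $\top$.

Definition 3.1 ensures that these rules are well formed and that only angelic options are deleted. Both games are $\bot$-free and have priorities in $\{1,\dots,d\}$.

No play from a pair returns, so we discard the stack below a pair. The pairs are the ports of $H_K$, and the pairs $(X,j)$ with a given $j$ form *layer* $j$. Until it meets a failure symbol, a play of $H_K$ is a play of $G$ with part of the stack forgotten. The step $(X,K)\to XF_X$ merely repeats a priority.

Each local game of $H_K$ is again a $\bot$-free BPA game with priorities in $\{1,\dots,d\}$. Its symbols are a copy of the port, the non-port symbols that can occur in a round from it, and one symbol for each of the events $1,\dots,d$. Larger events are shown as $d$. It therefore has at most $n+d+2$ ordinary symbols.

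### 5.2 The Certificate

**Definition 5.3.** A *stack progress-measure supermartingale* (SPMSM) for $G$ is a triple $(y,K,r)$, where $y$ is a weighting and $r$ assigns ranks to the ports of $H_K$, such that:

- **(C1)** Eve holds $G_y$.
- **(C2)** Eve holds $H_K[m,r]$ for every port $m$.
- **(C3)** There are $1\le i<j<K$ such that the map fixing layer 0 and sending each $(X,j)$ to $(X,i)$ preserves all events between the ranks of these ports.

Conditions (C1) and (C2) concern games without priority 0. For $d=0$ the three conditions impose nothing on $y$.

**Theorem 5.4.**

1. *(Soundness.) If $(y,K,r)$ is an SPMSM, then $w\le y$.*
2. *(Completeness.) For $K_0=(2h+1)^{4n^2}+2$, there is an SPMSM $(w,K_0,r)$ whose ranks have integer components between 1 and $n(K_0+1)$.*

By Lemma 3.2, a configuration thus has value 1 exactly when some SPMSM gives it risk 0 for $u=1$.

**Example 5.5.** In the random walk (1), give $\mathsf{Zero}$ priority 0 and all other symbols priority 1. Give $\mathsf{Zero}$ weight 0 and the other ordinary symbols weight 1. There are no ports, so only (C1) needs checking. By Proposition 3.4 and Lemma 3.2, it holds because $x=(1+x^2)/2$ has no root below 1. This certifies null recurrence. ∎

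### 5.3 Completeness

**Proposition 5.6.** *For $y=w$, Eve holds $G_y$, and she holds $H_K$ for every $K$.*

*Proof. The steady game.* Fix an ordinary symbol $X$ of $G_y$. For a configuration $\alpha$ of $G$, let $w(\alpha)$ be the product of its weights if they are all finite. Put $w(\alpha)=2$ if its top symbol has weight $\infty$.

Along a play of $G_y$ from $X$, the corresponding configuration of $G$ has $w(\alpha)=w_X>0$. It therefore contains at most $k$ shields, for some constant $k$. A deleted option raises $w(\alpha)$ by at least some constant $\theta>0$.

Let $0<\kappa<1$. By Lemma 3.3 and the definition of $w$, every small enough $u\le\eta/2$ satisfies

$$\ell_\alpha(u)\ge(1-\kappa)\,u\,w(\alpha)\tag{5}$$

for all $\alpha$ with finite weights and at most $k+1$ shields. It also satisfies (5) for all $\alpha$ whose top symbol has weight $\infty$.

Take a strategy $\sigma$ of $G$ from $X$ with expected loss at most $u(w_X+\kappa)$. Eve follows $\sigma$ in $G_y$ until it asks for a deleted option. Fix a strategy of Adam, and let $q_t$ be the probability that this happens by time $t$.

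Consider the corresponding play of $G$. Stop it after a deleted option, when the play of $G_y$ ends, or at time $t$. If Adam would end the play of $G_y$ by taking an option of smaller weight, stop just before his move. Apart from deleted options, the stopped process $w(\alpha)$ is a martingale. So (4) and (5) give

$$w_X+\kappa\ge(1-\kappa)(w_X+\theta q_t).$$

Hence Eve loses in $G_y$ with probability at most $2\kappa/((1-\kappa)\theta)+2u$, which can be made arbitrarily small.

*The counting game.* Call a configuration of $G$ *exposed* if it has the form $\gamma Z\beta$, where $w_Z=\infty$, all symbols of $\gamma$ have weight in $(0,1]$, and at most $K+1$ of them are shields. By Lemma 3.3, there is $\xi>0$ such that $\ell_\alpha(0)\ge\xi$ for every exposed $\alpha$.

Simulate $H_K$ from an inner symbol $X$ by $G$ from $X$. Simulate it from $(X,j)$ with $j<K$ by $G$ from $X\bot$. Once a pair has occurred, the forgotten part of the stack is exposed, with at most $K$ shields in its prefix $\gamma$. Hence taking a deleted option, or reaching a failure symbol, produces an exposed configuration of $G$.

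Suppose a strategy of $G$ loses with probability at most $\delta$. By (4), it reaches an exposed configuration with probability at most $\delta/\xi$. So it loses in $H_K$ with probability at most $\delta+\delta/\xi$. For all the starting symbols above, $\delta$ can be arbitrarily small.

It remains to treat $(X,K)$, to which $F_X$ rewrites. Choose $c$ with $w_X<c<1$. For small $u>0$, take a strategy of $G$ from $X$ with expected loss at most $uc$. It loses with probability at most $u$ and returns with probability at most $c$. Eve uses it afresh each time this $X$ returns. She then loses in $H_K$ with probability at most $(u+u/\xi)/(1-c)$. ∎

*Proof of Theorem 5.4(2).* Proposition 5.6 gives (C1). Together with Proposition 4.3, it gives a progress measure $r$ for $H_{K_0}$ in the stated range.

In a local game, Eve has value 1 at the port. From an inner symbol she can play as in $H_{K_0}$ until the next port appears. This gives (C2).

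The events among the ports of layers 0 and $j$ form one of at most $(2h+1)^{4n^2}$ tables. Two of the layers $1,\dots,K_0-1$ therefore have the same table, which gives (C3). ∎

### 5.4 Soundness

**Lemma 5.7.** *If $H_K$ has a progress measure satisfying (C3), then so does $H_{K'}$ for infinitely many $K'$.*

*Proof.* First, every event-preserving map between finite subsets of $\mathbb Q^h$ extends to an event-preserving map of $\mathbb Q^h$. Indeed, extend the induced map of first components to an increasing bijection of $\mathbb Q$, and use induction on $h$ in each fibre.

So there is an event-preserving $\varphi$ that fixes the ranks of layer 0 and sends each $r(X,j)$ to $r(X,i)$. Put $K'=K+j-i$ and

$$r'(X,t)=\begin{cases}\varphi(r(X,t))&\text{if }t\le j,\\ r(X,t-j+i)&\text{if }j\le t\le K'.\end{cases}$$

The two cases agree at $t=j$.

A round from layer $t<K'$ ends in layer $0$, $t$ or $t+1$. A round from layer $K'$ ends in layer 0 or at its own port. The local game of $r'$ at $(X,t)$ is therefore that of $r$ at $(X,t)$ if $t<j$, and that of $r$ at $(X,t-j+i)$ otherwise. So $r'$ is a progress measure. It satisfies (C3) with the same $i$ and $j$, and we can repeat the construction. ∎

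Fix $u$. A *stage* is a play of $G$ that is cut off as soon as the stack is empty, or its top symbol is a goal or has weight $\infty$. The *cost* of a stage is the risk at the cut. If the stage is never cut, its cost is 1 when it is lost and 0 when it is won.

**Proposition 5.8.** *Suppose that Eve holds $G_y$, and that for infinitely many $K$ she has value 1 at all ports of $H_K$. Then, from every configuration $\alpha$, she can keep the expected cost of a stage below $\rho(\alpha)$ plus an arbitrarily small error.*

*Proof.* **Step 1: one progress measure for many $K$.** We apply Proposition 4.3 to $H_K$ with a smaller set of ports, namely layers 0 and $K$. Write $\langle X\rangle$ for $(X,0)$ and $[X]$ for $(X,K)$. From now on, rounds and local games refer to these ports.

The set of ports no longer depends on $K$, and ranks can be taken from a fixed finite set. So one map $r$ is a progress measure for all $K$ in some infinite set $\mathcal K$. Call the first component $r_1(m)$ the *level* of the port $m$. The local game at $[X]$ does not depend on $K$.

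**Step 2: the strategy.** Fix $\varepsilon>0$. Let $n_X$ be the number of earlier rounds from $[X]$ that met $F_X$, and put $\delta_X=\varepsilon2^{-n_X}$. Eve starts with a waiting phase.

*Waiting phase.* Eve starts a strategy of $G_y$ from the top symbol that loses with probability 0. Whenever that play of $G_y$ ends, she starts another one. The phase ends in either of two cases.

- A wall $X$ is on top. She continues with a round from $\langle X\rangle$.
- The configuration is $X\beta$, where $X$ is any other shield and $\rho(\beta)\le\delta_X$. She continues with a round from $[X]$.

*Round from $[X]$.* It starts at a configuration $X\beta$ with $\rho(\beta)\le\delta_X$. Eve follows her strategy for the local game at $[X]$.

- If the round ends at $\langle Y\rangle$, she continues from that port.
- If $X$ returns, the local round ends through $F_X$. We say that the round *fails*, and she starts a waiting phase at $\beta$.

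The risk is at most $\delta_X$ throughout the round.

*Round from $\langle X\rangle$.* Eve takes the least $K\in\mathcal K$ such that $s^K\le\delta_Y$ for every port $[Y]$ whose level is at most that of $\langle X\rangle$. She follows her strategy for the local game of $H_K$ at $\langle X\rangle$.

The real stack below a pair $(Y,j)$ has risk at most $s^j$. The whole stack has risk 0, because $Y$ is a wall and only symbols of finite weight lie above it. She continues from the port at which the round ends, with one exception: if that port is some $[Y]$ of higher level than $\langle X\rangle$, she continues from $\langle Y\rangle$ instead. Thus the starting condition of a round from $[Y]$ is always met.

Each local game, for each port and each $K$, has its own memory. Eve starts a fresh local strategy after each event 0. She chooses the local strategies so that their losing probabilities sum to at most $\varepsilon$.

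**Step 3: the cost of stages that are cut.** The risk is a non-negative supermartingale during a waiting phase. So the expected cost incurred in a phase is at most its initial risk. This is $\rho(\alpha)$ for the first phase. Each later phase follows a failure, so the later initial risks sum to at most $2n\varepsilon$. A cut during a round costs at most $\varepsilon$. The total is at most $\rho(\alpha)+(2n+1)\varepsilon$.

**Step 4: stages that are never cut.** By Lemma 2.2, with probability at least $1-\varepsilon$ Eve loses no local play and no play of $G_y$. We show that, on this event, almost every stage that is never cut is won. An endless round is won because its local play is won. Two cases remain.

*An endless waiting phase.* Call a step a *change* if it takes an option of different weight. The risk converges almost surely. If its limit is positive, there are finitely many changes, because each multiplies the risk by a factor from a finite set that does not contain 1.

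Suppose that the limit is 0. Just before or just after any change, a shield $X$ is on top. Once the risk is at most $y_X\delta_X$, this ends the phase. So again there are finitely many changes.

After the last change, plays of $G_y$ end only by returning, and each return starts the next one on a shorter stack. So one of them lasts for ever, and it is won.

*Infinitely many rounds.* Let $c$ be the least level of a port that starts infinitely many rounds. Let $I$ be the set of such ports of level $c$. A round with event 0 is always followed by a round from a port of lower level. Hence the rounds from $I$ have only finitely many events 0.

Let $[X]\in I$. Its last local play is infinite, is won, and contains no priority 0. So it shows priority 1 only finitely often. Therefore only finitely many rounds from $[X]$ fail or end at a higher level.

It follows that $\delta_Y$ is eventually constant for *every* port $[Y]$ of level at most $c$. So each $\langle X\rangle\in I$ eventually uses a single $K$, and then a single local play. By the same argument, only finitely many of its rounds end at a higher level.

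Thus, from some point on, the stage consists of consecutive rounds between ports of $I$, with no failure and no exception. By Lemma 4.2 it is won.

The expected cost is therefore at most $\rho(\alpha)+(2n+2)\varepsilon$. ∎

*Proof of Theorem 5.4(1).* By (C2), $r$ is a progress measure. So (C1), Lemma 5.7 and Proposition 4.3 give the hypotheses of Proposition 5.8.

Let $y_X<\infty$. From $X$, Eve plays successive stages, the $k$-th with error at most $\varepsilon2^{-k}$. When a stage is cut at a symbol of priority 0 and finite weight, one step is taken, in which she preserves the weight if the choice is hers. Then the next stage begins. At a symbol of weight $\infty$ she gives up.

Let $M_k$ be the cost of the $k$-th stage, or of the last stage if there are fewer. Then $\mathbb E[M_k]\le y_Xu+\varepsilon$. A play with infinitely many stages shows priority 0 infinitely often and is won. So the loss of the play is at most $\liminf_kM_k$. Fatou's lemma gives $\ell_X(u)\le y_Xu+\varepsilon$, and hence $w_X\le y_X$. ∎

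## 6 Algorithms for Qualitative Verification

### 6.1 Synthesising SPMSMs

**Theorem 6.1.** *For a stochastic BPA game with a parity condition, each of the statements $w_X<\infty$, $w_X<1$ and $w_X=0$ is decidable in PSPACE. Hence so is value 1.*

*Proof.* We may assume $d\le2n$. By Theorem 5.4, each statement holds exactly when it holds for the weighting of some SPMSM with $K=K_0$ and ranks in the stated range. For this $K$, condition (C3) is automatic.

The games $G_y$ and $H_K$ depend only on the order, with ties, of the numbers $y_Y$, $0$, $1$ and $\infty$. We enumerate these orders. Whether some weighting has a given order is a sentence of the existential theory of the reals, which is in PSPACE [6].

To find $r$, guess the ranks of layer 0, and then guess the other layers one after another. Checking the local games of layer $j$ needs only layers $0$, $j$ and $j+1$. Ranks and layer numbers have polynomially many bits. Savitch's construction makes this search deterministic in polynomial space, in addition to the space needed to check one local game.

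Each check in (C1) and (C2) asks whether Eve holds a $\bot$-free game with priorities in $\{1,\dots,d\}$. By Proposition 3.4, it is answered by recursive calls on the dual game, whose priorities lie in $\{0,\dots,d-1\}$. For $d=0$ there are no such calls.

The recursion has depth at most $d+1$. Each level adds at most $d+2$ symbols, and all games keep polynomial size. The total space is therefore polynomial. The claim about value 1 follows from Lemma 3.2. ∎

### 6.2 Almost-Sure Winning

Let $A,B\subseteq\Gamma$ contain $\top$ but not $\bot$. The game $G^{A,B}$ has a symbol $X^A$ for each $X\in A$ and a symbol $X^B$ for each $X\in B$, with the priority of $X$. Both copies of $\top$ are $\top$. For a superscript $C\in\{A,B\}$, the rule of $X^C$ is as follows.

- A choice has the options $Y^C$, where angelic options with $Y\notin C$ are deleted.
- A call $X\to YZ$ becomes $X^C\to Y^BZ^C$ if $Z\in C$, and $X^C\to Y^A$ otherwise.
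- A return is kept, and is allowed only for the superscript $B$.

We call $(A,B)$ *closed* if all these rules are allowed, mention only existing symbols, and leave every choice with at least one option.

Let $\bar A$ be the set of $X$ such that $X\bot$ is almost-surely winning. Define $\bar B$ in the same way with $X\top$.

**Proposition 6.2.** *The almost-surely winning configurations form the set $\bar B^*\bar A\,\Gamma^*$. Moreover, $(\bar A,\bar B)$ is the greatest closed pair $(A,B)$ such that Eve holds $G^{A,B}$.*

*Proof.* An almost-surely winning strategy visits only almost-surely winning configurations. Hence, if $\beta$ is almost-surely winning, then $X\beta$ is so exactly when $X\in\bar B$. If $\beta$ is not, then $X\beta$ is so exactly when $X\in\bar A$. This proves the first claim.

For $(A,B)=(\bar A,\bar B)$, simulate $X^A$ by $X\bot$ and $X^B$ by $X\top$. By the preceding observation, the rules preserve the following invariant: a symbol has superscript $B$ exactly when the real stack below it is almost-surely winning. So an almost-surely winning strategy never needs a missing symbol or rule. The pair is therefore closed, and Eve holds the game.

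Conversely, let $(A,B)$ be closed, and let Eve hold $G^{A,B}$. By Lemma 2.1 she can lose with probability 0. Symbols with superscript $A$ never return, so these strategies transfer to $G$. Hence $A\subseteq\bar A$ and $B\subseteq\bar B$. ∎

Eve holds a game exactly when all its ordinary symbols have finite true weight. So enumerating the pairs $(A,B)$ and applying Theorem 6.1 decides almost-sure winning in PSPACE. This proves the Main Theorem for parity conditions.

### 6.3 Streett and Muller Conditions

Now let each ordinary symbol carry a set of colours from a finite set $C$. An infinite play is won if the set of colours seen infinitely often belongs to a given family $\mathcal F\subseteq2^C$.

The usual product with a parity automaton is not a BPA game, because a returning call would have to pass on the state of the automaton. We therefore use that product in the proof but not in the algorithm.

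Sections 2, 3 and 6.2 apply to Muller conditions without change, with the dual game complementing $\mathcal F$. So the following theorem completes the proof of the Main Theorem.

**Theorem 6.3.** *For Muller conditions on symbols, the statements $w_X<\infty$, $w_X<1$ and $w_X=0$ are decidable.*

*Proof.* By adding an unused colour, we may assume $C\in\mathcal F$. Let $C_1,\dots,C_k$ be the maximal subsets of $C$ outside $\mathcal F$.

For each $i$, take as goals $\top$ and the symbols with a colour outside $C_i$. Define $G_y^i$ and $H_K^i$ as before, giving failure symbols the colour set $C_i$. Thus a play with infinitely many failures is lost.

Take a deterministic parity automaton, with state set $Q_i$ and priorities in $\{1,\dots,2h_i\}$, that recognises the Muller condition over $C_i$ from each of its states. The latest appearance record construction provides one [15]. Put

$$K_i=(2h_i+1)^{4n^2|Q_i|^2}+2.$$

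We claim that $w$ is the least weighting $y$ such that Eve holds $G_y^i$ and $H_{K_i}^i$ for all $i$. The weighting $w$ has this property by the proof of Proposition 5.6, which does not use priorities.

Conversely, let $y$ have the property. Form the product of $H_K^i$ with the automaton, with the convention that a failure shows priority 1 and restores the automaton state from the start of its round. This is a countable parity game with the same won plays as $H_K^i$. Its ports are triples $(X,j,q)$.

Proposition 4.3 gives a progress measure for $K=K_i$, and (C3) holds by the pigeonhole principle. The proofs of Lemma 5.7 and Proposition 5.8 do not require the local games to be BPA games, so they apply to the product. In Proposition 5.8 there is one counter for each port $([X],q)$, and a round that follows a waiting phase starts in a fixed automaton state. We obtain the conclusion of that proposition for each of the $k$ goal sets.

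Eve now plays stages as in the proof of Theorem 5.4(1), cycling through the goal sets. If there are infinitely many stages, the set of colours seen infinitely often lies in no $C_i$, so the play is won. If $k=0$, every infinite play is won, and she simply preserves weights. In both cases $w\le y$, which proves the claim.

The algorithm enumerates the orders of weightings, as in Theorem 6.1. It decides whether Eve holds $G_y^i$ and $H_{K_i}^i$ by Proposition 3.4. Their duals have the smaller colour set $C_i$, which belongs to the complemented family, so no colour has to be added. The recursion therefore terminates. ∎

**Remark 6.4.** Colours may also depend on the whole stack through a finite automaton that reads it from the bottom. Annotating each symbol with the state reached below it gives another BPA game, so decidability is preserved.

## 7 Related Work

*Supermartingales for ω-regular properties.* Streett supermartingales are due to Abate, Giacobbe and Roy [1]. The combination of supermartingales with parity progress measures is due to Kura and Unno [17]. Takisaka, Qing and Zhang [20] weaken the non-negativity requirement of such certificates. Abate et al. [2] give complete scalar certificates for countable Markov chains. Those certificates are arbitrary functions on an infinite state space, so their completeness gives no decision procedure. Our class of systems is narrower, but it has two players and finite certificates.

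*Recursive stochastic games.* Without nondeterminism, ω-regular verification of recursive probabilistic systems is decidable [10, 12]. So are pushdown parity games without probability [21]. For termination in one-exit games, Etessami and Yannakakis [13] use polynomial min-max equations. Definition 3.1 extends these equations by the value $\infty$.

Brázdil et al. solve qualitative reachability for one player [4] and for two players [5]. The shape of the winning sets and the doubling of symbols in Section 6.2 follow their work. The value-1 problem was left open in [5] even for reachability. Reachability has also been studied for branching games [11], in which all symbols are expanded in parallel, so that no symbol can bury another.

*Progress measures for stochastic games.* Ranking arguments for finite stochastic and concurrent parity games appear in [8, 9]. Section 4 is modelled on the limit-sure analysis of de Alfaro and Henzinger [9], and on the use of one-state parity games as local tests by Bordais, Bouyer and Le Roux [3]. We need a version in which a round is itself an infinite game. Pumping a large counter threshold is a familiar idea in games with boundedness conditions, for example on pushdown graphs [7]. The recursion over maximal colour sets in Section 6.3 follows Zielonka [22].

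## 8 Conclusions and Future Work

We proved that almost-sure winning and value 1 are decidable for stochastic BPA games with Muller conditions on symbols, and that both problems are in PSPACE for parity conditions. On this class, a supermartingale and a progress measure give a certificate that is complete, can be found algorithmically, and handles both angelic and demonic choice.

The side conditions of an SPMSM are checked recursively, and not by one-step inequalities alone. We have not proved a matching lower bound, and we do not know whether polynomial-size certificates with polynomial-time checking exist. For Muller conditions we prove decidability only. Approximating values strictly between 0 and 1 for these objectives is also left for future work.
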